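\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Ut}{\mathsf{U}}
\newcommand{\QDC}{\mathsf{Q}_{\mathsf{DC}}}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Game of Coding: Measuring the Error\\ Without the Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) estimates a value from the reports of an honest node and an adversarial node. The DC never sees the true value, so it never sees its own error. Existing learning algorithms infer the mean squared error (MSE) from the acceptance rate, which is valid when a single adversary plays an exact best response. We ask whether the DC can measure its MSE with no assumption on the adversary's motives.

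We show that it can. For every known honest noise with a symmetric, square-integrable density of bounded support, $O(\lambda^{-4})$ rounds determine the acceptance-weighted MSE to within $\lambda$ against any adaptive adversary. This is optimal for triangular noise. When the zeros of the characteristic function of the noise are separated, the exact complexity is $\Theta(\lambda^{-2m/(m-1)})$, where $m$ is the smallest order of a multiple real zero that the acceptance threshold does not cancel. It is $\tilde\Theta(\lambda^{-2})$ if no such zero exists. As a consequence, the DC can learn a near-optimal threshold against rational adversaries whose utilities change in every round, within logarithmic factors of the bound known for one fixed adversary. No algorithm based on acceptance feedback can do so. Finally, with three or more nodes, only one of them honest, the MSE cannot be measured against arbitrary adversaries.
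\end{abstract}

\section{Introduction}

Error-correcting codes protect a distributed computation only when enough of the participants are honest. Decentralized platforms cannot promise this, but they reward accepted contributions, so an adversary has a reason to keep the system running. The \emph{game of coding} \cite{goc} builds on this incentive. In its basic form, two nodes send noisy copies of a value $\bu$ to a data collector (DC), and one of the nodes is adversarial. The DC accepts when the reports differ by at most a threshold, and it then estimates $\bu$. The utility of each player depends on the probability of acceptance and on the mean squared error (MSE). The framework has since been extended to many nodes \cite{sybil}, to vectors \cite{vector}, and to adversarial noise that depends on $\bu$ \cite{dependent}.

When the adversary's utility is unknown, the DC has to learn a good threshold by trying several. This problem was introduced in \cite{unknown}, which identifies the main obstacle: without $\bu$, the DC cannot compute the error that a threshold produces. The solution in \cite{unknown} uses the adversary's rationality. Every best response lies on a known curve, so the acceptance rate determines the MSE. The regret bounds of \cite{regret} use the same curve. However, the curve is only an upper bound on the MSE if the adversary makes mistakes or plans ahead. The same is true if several perfectly rational adversaries take turns, as one would expect on an open platform.

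In this paper, we ask whether rationality is needed for this step. \emph{Can the DC measure its own MSE from the reports alone, against an arbitrary adversary, and how many rounds does this take?} The difference of the two reports is the adversarial noise blurred by the honest noise. Recovering the adversary's distribution from it is a deconvolution problem, and it gets harder as the honest noise gets smoother. The MSE turns out to behave differently.
\begin{itemize}
\item The DC can always reach accuracy $\lambda$ in $O(\lambda^{-4})$ rounds, however smooth the honest noise is. If the adversarial noise is bounded by $R$, then $\tilde O(R^2\lambda^{-2})$ rounds also suffice (Theorem~\ref{thm:upper}).
\item Triangular noise attains both bounds. For a broad class of noises, we find the exact exponent for every threshold and every $R$ (Theorem~\ref{thm:exact}).
\item The learning guarantee of \cite{unknown} extends to arbitrary sequences of rational adversaries. For this task, the feedback used in \cite{unknown,regret} is insufficient (Theorem~\ref{thm:learn}).
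\item A second adversarial node makes measurement against arbitrary adversaries impossible (Theorem~\ref{thm:three}).
\end{itemize}

The closest statistical work falls into two groups. The first estimates a risk without ground truth, beginning with Stein's formula for Gaussian noise \cite{stein}. Its extensions to other noises \cite{averkamp,raphan} involve the logarithmic derivative of the characteristic function, and our starting identity \eqref{eq:G} is of this kind. For bounded noise that derivative has poles, and our work is to determine what they cost. The second group studies deconvolution, including linear functionals \cite{pensky} and characteristic functions with zeros \cite{devroye,hall,belomestny}. From it we borrow three devices: discarding frequencies where the characteristic function is small, inverting along a line off the real axis, and perturbing a density at the frequency of a zero. The rates in \cite{hall,belomestny} require a prescribed decay and a prescribed pattern of zeros, and Theorem~\ref{thm:upper} requires neither. To our knowledge, both the universal exponent $4$ and the exponents $2m/(m-1)$ are new.

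Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:prelim} collects the tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\textbf{Notation}: Reports and noises are written in boldface. We write $[n]=\{1,\dots,n\}$ and $\kk=1+|k|$. The closed disc in $\mathbb C$ with center $\zeta$ and radius $\rho$ is $D(\zeta,\rho)$, and $\delta_z$ is the point mass at $z$. The positive constants $C$ and $c$ may change from line to line, and they depend only on the honest noise and the threshold. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

\section{Problem Formulation}\label{sec:problem}

We use the two-node system of \cite{unknown}, scaled so that the honest noise is bounded by $\Delta=1$. In each round, a fresh value $\bu$ is drawn uniformly from $[-M,M]$. The honest node sends $\by_h=\bu+\bn_h$, where $\bn_h$ is fresh noise with a known symmetric density $f$ on $[-1,1]$. Throughout, we assume $\int f^2<\infty$. The adversary sends $\by_a=\bu+\bn_a$, where $\bn_a$ is drawn independently from a distribution $g$ of its choice, possibly with atoms. The adversarial node is a uniformly random one, and the DC receives $(\by_1,\by_2)$ without knowing which it is.

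The DC accepts if $|\by_1-\by_2|\le\eta$, where $\eta\ge2$, and it then outputs the midpoint $(\by_1+\by_2)/2$, as in \cite{sybil}.\footnote{In \cite{unknown}, the error is defined through the optimal estimator for $g$, which a DC that does not know $g$ cannot run. The curve used there for large $M$ is exactly the curve of the midpoint \cite[Theorem~2]{sybil}.} Let $\PA(g,\eta)$ be the probability of acceptance, and let $\MSE(g,\eta)$ be the MSE given acceptance. Define
\begin{align}
r(z)&\triangleq\E\Big[\Big(\frac{z+\bn_h}{2}\Big)^2\one\{|z-\bn_h|\le\eta\}\Big],\\
\W(g,\eta)&\triangleq\int r\,dg=\PA(g,\eta)\,\MSE(g,\eta).
\end{align}

The game is played for $T$ rounds. An \emph{adversary of range $R$}, where $\eta+1\le R\le\infty$, chooses in round $t$ a distribution $g_t$ on $[-R,R]$ as an arbitrary function of the entire past. The DC wants to estimate
\[
\overline\W\triangleq\frac1T\sum_{t=1}^T\W(g_t,\eta).
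\]
Define $\overline\PA$ in the same way. The MSE over the accepted rounds is $\overline\W/\overline\PA$, and the acceptance frequency estimates $\overline\PA$ to within $O(T^{-1/2})$. Hence, when $\overline\PA$ is bounded away from zero, estimating $\overline\W$ is equivalent to estimating the MSE.

Let $T^*(\lambda,R)$ be the least $T$ such that, for every $M$, some function $\hat\W$ of the reports satisfies
\begin{align}
\Pr\big(|\hat\W-\overline\W|>\lambda\big)\le1/10
\end{align}
against every adversary of range $R$. Our algorithms do not use $M$. Our lower bounds hold whenever $M\ge10T$, which is our version of the usual assumption $\Delta\ll M$.

\section{Preliminaries}\label{sec:prelim}

An adversary is \emph{rational} if it maximizes a utility that is strictly increasing in $\MSE$ and in $\PA$, among strategies with $\PA>0$. Let $c_\eta(\alpha)$ be the largest MSE attainable with $\PA\ge\alpha$. The fact used in \cite{unknown,regret} is that every best response satisfies $\MSE=c_\eta(\PA)$ \cite{goc,sybil}. We need only a weaker property, which is preserved under mixtures: \emph{every best response is supported on $[-\eta-1,\eta+1]$.} Indeed, noise outside this interval is always rejected. If it had positive probability, conditioning it away would raise $\PA$ and leave $\MSE$ unchanged.

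Next, define the entire functions
\[
F(\zeta)\triangleq\E\big[e^{-i\zeta\bn_h}\big],\qquad G(\zeta)\triangleq\int r(z)e^{-i\zeta z}\,dz .
\]
The function $F$ is even, $F(0)=1$, and $|F(\zeta)|\le e^{|\operatorname{Im}\zeta|}$. The function $r$ is even, continuous, and compactly supported. Substituting $z=x+\bn_h$ gives
\begin{align}
G(\zeta)&=\int_{-\eta}^{\eta}e^{-i\zeta x}\,\E\big[(x/2+\bn_h)^2e^{-i\zeta\bn_h}\big]dx\nonumber\\
&=\Phi_0(\zeta)F(\zeta)+i\Phi_1(\zeta)F'(\zeta)-\Phi_2(\zeta)F''(\zeta).\label{eq:G}
\end{align}
Here $\Phi_0$, $\Phi_1$, and $\Phi_2$ are the Fourier transforms of $x^2/4$, $x$, and $1$, each restricted to $[-\eta,\eta]$. In particular, $\Phi_2(\zeta)=2\sin(\eta\zeta)/\zeta$. Integration by parts shows that
\begin{align}\label{eq:Phi}
|\Phi_j(\zeta)|+|\Phi_j'(\zeta)|\le\frac{C}{1+|\zeta|}\quad\text{for }|\operatorname{Im}\zeta|\le1 .
\end{align}
Thus $G/F$ depends on $F$ only through $F'/F$ and $F''/F$. We control these ratios with a classical result.

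\begin{lemma}[Landau; see {\cite[Sec.~3.9, Lemma~$\alpha$]{titchmarsh}}]\label{lem:landau}
Let $F$ be analytic on $D(\zeta_0,\rho)$, with $|F(\zeta)/F(\zeta_0)|<e^{A}$ on this disc, where $A>1$. Let $\mathcal Z$ be the multiset of zeros of $F$ in $D(\zeta_0,\rho/2)$. Then, for an absolute constant $C_0$,
\[
\Big|\frac{F'(\zeta)}{F(\zeta)}-\sum_{\xi\in\mathcal Z}\frac1{\zeta-\xi}\Big|\le\frac{C_0A}{\rho}\quad\text{on }D(\zeta_0,\rho/4).
\]
\end{lemma}
Under the same hypothesis, Jensen's formula gives $|\mathcal Z|\le A/\ln2$.

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg:measure} assigns a score to the difference of the reports in each round and averages the scores. Rejected rounds are scored too, although they contribute no error.

\begin{algorithm}[t]
\caption{Measuring the Error From the Reports}\label{alg:measure}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $f$, $\eta$, $\epsilon\in(0,1/e]$, $\gamma\in[0,1/2]$
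\State With $\zeta=\omega+i\gamma$, define the even function
\[
\psi(x)=\operatorname{Re}\frac1{2\pi}\int_{\{\omega\in\mathbb R:\,|F(\zeta)|\ge\epsilon\}}\frac{G(\zeta)}{F(\zeta)}\cos(\zeta x)\,d\omega .
\]
\State In round $t\in[T]$, record $\bx_t=\by_1-\by_2$.
\State \textbf{Output:} $\hat\W=\frac1T\sum_{t}\psi(\bx_t)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $f$, $\eta$, $R$, and $\lambda,\delta\in(0,1/2)$, there are $\epsilon$ and $\gamma$ such that Algorithm~\ref{alg:measure} satisfies $\Pr(|\hat\W-\overline\W|>\lambda)\le\delta$ against every adversary of range $R$, provided that
\[
T\ge C\min\Big\{\frac1{\lambda^4},\ \frac{R^2}{\lambda^2}\ln^{10}\frac R\lambda\Big\}\ln\frac1\delta .
\]
The constant $C$ is uniform over bounded sets of thresholds.
\end{theorem}

The complexity for a particular noise depends on the zeros of $F$. We need two definitions.

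\begin{definition}
A real zero $\xi$ of $F$ is \emph{active} for $\eta$ if its multiplicity is at least two and $\sin(\eta\xi)\ne0$. Let $m(\eta)$ be the smallest multiplicity of an active zero, with $m(\eta)=\infty$ if there is none.
\end{definition}

\begin{definition}
The noise has \emph{separated zeros} if, for some $h\in(0,1]$, every zero of $F$ with $|\operatorname{Im}\zeta|<h$ is real, and distinct real zeros are at least $h$ apart.
\end{definition}

Sums of i.i.d.\ uniform variables have separated zeros. So does every $f\in C^1[-1,1]$ with $f(1)>0$, such as a truncated Gaussian. In the latter case, $\zeta F(\zeta)=2f(1)\sin\zeta+o(1)$ as $|\zeta|\to\infty$ with $|\operatorname{Im}\zeta|\le1$. By Rouch\'e's theorem and conjugate symmetry, the distant zeros in this strip are then real and simple, with one near each large multiple of $\pi$.

\begin{theorem}\label{thm:exact}
Let $m=m(\eta)$, and read $1/(m-1)$ as $0$ if $m=\infty$. The following hold for all $\lambda\le c$ and all $R\in[\eta+1,\infty]$.

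(i) For every $f$,
\begin{align}\label{eq:lower}
T^*(\lambda,R)\ge c\,\lambda^{-2}\min\big\{R,\lambda^{-1/(m-1)}\big\}^2 .
\end{align}

(ii) If the noise has separated zeros, then Algorithm~\ref{alg:measure} matches \eqref{eq:lower} within a factor $C\ln^{10}(1/\lambda)$. If also $m<\infty$, then
\[
T^*(\lambda,\infty)=\Theta\big(\lambda^{-2m/(m-1)}\big).
\]
\end{theorem}

As an example, let $\bn_h$ be a sum of $j$ independent rounding errors, each uniform on $[-1/j,1/j]$. The zeros of $F$ are the nonzero multiples of $j\pi$, and each has multiplicity $j$. Therefore,
\[
T^*(\lambda,\infty)=\begin{cases}\tilde\Theta(\lambda^{-2})&\text{if $j=1$ or $j\eta\in\mathbb Z$,}\\ \Theta(\lambda^{-2j/(j-1)})&\text{otherwise.}\end{cases}
\]
For a generic threshold, the exponents for $j=1,2,3,4,\dots$ are $2,4,3,\frac83,\dots$. The triangular case $j=2$ shows that the first bound of Theorem~\ref{thm:upper} is optimal, and that the second is optimal up to logarithms. The example also gives a design rule: with triangular noise, the exponent is $4$ at $\eta=2.25$ and $2$ at $\eta=2.5$.

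\begin{remark}\label{rem:cdf}
Zeros of higher multiplicity usually make deconvolution harder. For instance, when $m<\infty$, estimating $\Pr(|\bn_a|\le\eta)$ to within $\lambda$ takes $\Omega(\lambda^{-2m})$ rounds (Section~\ref{sec:lower}). For the MSE, the exponent decreases with $m$.
\end{remark}

We now return to learning the threshold. The DC chooses $\eta\in[a,b]$, where $a\ge2$. In round $t$ it meets a rational adversary with its own utility, or one drawn at random from a population of such adversaries. Let $g_{t,\eta}$ be the resulting noise distribution. The maps $\eta\mapsto g_{t,\eta}$ are unknown and fixed in advance. Let $\overline\W(\eta)$ and $\overline\PA(\eta)$ be the averages of $\W(g_{t,\eta},\eta)$ and $\PA(g_{t,\eta},\eta)$ over $t\in[T]$. If the DC has utility $\QDC(\MSE,\PA)$, the value of a threshold against this sequence is
\[
\Ut(\eta)\triangleq\QDC\big(\overline\W(\eta)/\overline\PA(\eta),\ \overline\PA(\eta)\big).
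\]
We make the analogues of the two assumptions of \cite{unknown}. First, $[a,b]$ is a union of intervals of length at least $d$, on each of which $\Ut$ is $L$-Lipschitz. Second, $\Ut(\eta)=q(\overline\W(\eta),\overline\PA(\eta))$ for a known $q:\mathbb R^2\to\mathbb R$ that is $\ell$-Lipschitz in the maximum norm.

\begin{algorithm}[t]
\caption{Learning Against Changing Adversaries}\label{alg:learn}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $a,b,\lambda,\ell,L,d,f,q,T$
\State As in \cite{unknown}, take an integer $n>(b-a)\max\{2L/\lambda,1/d\}$ and equally spaced points $a=\eta_1<\dots<\eta_{n+1}=b$.
\State For each $\eta_j$, take the score $\psi_j$ of Lemma~\ref{lem:scores}(ii), with $R=b+1$ and $\tau=\lambda/(8\ell)$.
\For{$t=1,\dots,T$}
\State Draw $j_t$ uniformly from $[n+1]$.
\State Commit to $\eta_{j_t}$ and record $\bx_t=\by_1-\by_2$.
\EndFor
\State $\hat\W_j=\frac{n+1}T\sum_{t:j_t=j}\psi_j(\bx_t)$
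\State $\hat\alpha_j=\frac{n+1}T\sum_{t:j_t=j}\one\{|\bx_t|\le\eta_j\}$
\State \textbf{Output:} $\hat\eta=\eta_j$ for a $j$ that maximizes $q(\hat\W_j,\hat\alpha_j)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
(i) Let $0<\lambda<\ell/2$ and $0<\delta<1/2$. For every $f$, Algorithm~\ref{alg:learn} satisfies $\Pr(\sup_{[a,b]}\Ut-\Ut(\hat\eta)>\lambda)\le\delta$ whenever
\[
T\ge C(n+1)\frac{\ell^2}{\lambda^2}\ln\Big(\frac{2(n+1)}{\delta}\Big)\ln^{10}\frac\ell\lambda ,
\]
where $C$ depends only on $f$ and $b$.

(ii) For uniform noise, there are an interval $[a,b]$, a utility $\QDC$, and two fixed populations of rational adversaries that satisfy the assumptions and have the following property. For every $T$, any algorithm that observes only the acceptance decisions has $\Pr(\sup_{[a,b]}\Ut-\Ut(\hat\eta)>1/20)\ge1/2$ against one of the two.
\end{theorem}

Apart from $C$ and the last factor, the bound in (i) is the one that \cite{unknown} proves for a single fixed adversary.

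Finally, consider the system of \cite{sybil}, with one honest node and $N-1$ adversarial nodes. The DC accepts if the largest and smallest reports differ by at most $\eta$. We allow any estimator that is symmetric in the reports, commutes with a common shift, and lies between the extreme reports. Examples are the midrange, the mean, and the median.

\begin{theorem}\label{thm:three}
Let $N\ge3$. For every $f$, $\eta$, and such an estimator, there are two adversarial strategies, with noises bounded by $\eta$ and not depending on $M$, such that:
\begin{itemize}
\item they have the same $\PA$, which is at least $2^{1-N}$;
\item their MSEs differ by at least $(\eta-1)^2/4$;
\item the distributions of their reports over $T$ rounds are within $T\eta/M$ in total variation.
\end{itemize}
\end{theorem}

Thus no number of rounds suffices for all $M$. Extra adversarial nodes do not change the equilibrium \cite{sybil}, but they let an adversary who departs from it conceal the error.

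\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We study $F$ near each integer $k$. Let
\[
s_k\triangleq e^{-2}\max_{D(k,2)}|F|\in(0,1],\qquad\nu_k\triangleq1+\ln(1/s_k).
\]
The next lemma shows that when $F$ is small near $k$, its logarithmic derivative grows only through the logarithmic factor $\nu_k$.

\begin{lemma}\label{lem:local}
We have $\sum_ks_k^2\le C$. For each $k$, there is a multiset $\mathcal Z_k$ of at most $C\nu_k$ zeros of $F$, which contains every zero in $D(k,2)$ with its multiplicity, such that on $D(k,1)$,
\begin{gather}
\frac{F'}{F}(\zeta)=\sum_{\xi\in\mathcal Z_k}\frac1{\zeta-\xi}+H_k(\zeta),\quad|H_k|+|H_k'|\le C\nu_k,\label{eq:logder}\\
|G(\zeta)|\le Cs_k/\kk .\label{eq:Gsmall}
\end{gather}
\end{lemma}

\begin{proof}
Since $|F|^2$ is subharmonic, $s_k^2\le C\iint_{D(k,3)}|F|^2$. Each point lies in at most seven of these discs. By Plancherel's theorem, $\int|F(\omega+i\gamma)|^2d\omega\le2\pi e^6\int f^2$ for $|\gamma|\le3$. Hence $\sum_ks_k^2\le C$.

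Let $\zeta_k$ maximize $|F|$ on $D(k,2)$. On $D(\zeta_k,16)$ we have $|F/F(\zeta_k)|\le e^{16}/s_k<e^{17\nu_k}$. Let $\mathcal Z_k$ consist of the zeros in $D(\zeta_k,8)$. Jensen's formula bounds $|\mathcal Z_k|$, and Lemma~\ref{lem:landau} gives $|H_k|\le C\nu_k$ on $D(\zeta_k,4)\supseteq D(k,2)$. Cauchy's estimates then give $|H_k'|\le C\nu_k$ and $|F|+|F'|+|F''|\le Cs_k$ on $D(k,1)$. The latter bound, with \eqref{eq:G} and \eqref{eq:Phi}, proves \eqref{eq:Gsmall}.
\end{proof}

From now on, $\epsilon\in(0,1/e]$ and $\Lambda\triangleq\ln(1/\epsilon)$.

\begin{lemma}\label{lem:sums}
For each $\beta\in(0,1]$, we have $\sum_k\nu_k^2s_k^\beta/\kk<\infty$. Moreover,
\begin{align}\label{eq:sum}
\sum_k\frac{\nu_k^3\min\{s_k,\epsilon\Lambda\}}{\kk}\le C\epsilon\Lambda^5 .
\end{align}
\end{lemma}

\begin{proof}
The quantity $\nu_k^2s_k^{\beta/2}$ is bounded. The first claim follows from H\"older's inequality, since $\sum s_k^2<\infty$ and $\sum\kk^{-p}<\infty$ for every $p>1$.

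For the second claim, note that $\nu_k^3s_k\le C\sqrt{s_k}$. Each numerator is therefore at most $C\epsilon$ if $s_k<\epsilon^2$, and at most $27\epsilon\Lambda^4$ otherwise. So the terms with $|k|\le\epsilon^{-4}$ sum to at most $C\epsilon\Lambda^5$. By H\"older's inequality, the remaining terms sum to at most
\[
C\Big(\sum_ks_k^2\Big)^{1/4}\Big(\sum_{|k|>\epsilon^{-4}}|k|^{-4/3}\Big)^{3/4}\le C\epsilon.\qedhere
\]
\end{proof}

One integral controls both the bias and the size of $\psi$. Define
\[
J\triangleq|G|\min\{1,\epsilon/|F|\},\qquad K(\epsilon,\gamma)\triangleq\int J(\omega+i\gamma)\,d\omega .
\]

\begin{lemma}\label{lem:psi}
For all real $x$ and $z$, the function $\psi$ of Algorithm~\ref{alg:measure} satisfies
\begin{align*}
|\psi(x)|&\le e^{\gamma|x|}K(\epsilon,\gamma)/\epsilon,\\
|\E\psi(z-\bn_h)-r(z)|&\le e^{\gamma|z|}K(\epsilon,\gamma).
\end{align*}
\end{lemma}

\begin{proof}
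Let $\zeta=\omega+i\gamma$, so that $|\cos(\zeta x)|\le e^{\gamma|x|}$. Where $|F|\ge\epsilon$ we have $|G/F|=J/\epsilon$, which gives the first bound. By Lemma~\ref{lem:local}, $G$ is integrable on this line. Fourier inversion of $r(z)e^{\gamma z}$, together with the evenness of $r$, gives $r(z)=\frac1{2\pi}\int G(\zeta)\cos(\zeta z)\,d\omega$. Since $f$ is symmetric, $\E\cos(\zeta(z-\bn_h))=F(\zeta)\cos(\zeta z)$. Hence
\[
r(z)-\E\psi(z-\bn_h)=\operatorname{Re}\frac1{2\pi}\int_{|F|<\epsilon}G(\zeta)\cos(\zeta z)\,d\omega,
\]
and $|G|=J$ on this set.
\end{proof}

\begin{lemma}\label{lem:K}
(i) $K(\epsilon,0)\le C\sqrt\epsilon$.

(ii) For each finite $R\ge2$, there is a $\gamma\in[0,1/R]$ with $K(\epsilon,\gamma)\le CR\epsilon\Lambda^5$.

(iii) If the noise has separated zeros, then $K(\epsilon,0)\le C\epsilon^{1-1/m}$ when $m=m(\eta)<\infty$, and $K(\epsilon,0)\le C\epsilon\Lambda^5$ when $m=\infty$.
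\end{lemma}

\begin{proof}
Let $\zeta\in D(k,1)$, and let $\rho\le1$ be its distance from $\mathcal Z_k^+\triangleq\mathcal Z_k\cup\{k\}$. By \eqref{eq:logder} and the identity $F''/F=(F'/F)^2+(F'/F)'$, both $|F'/F|$ and $|F''/F|$ are at most $C\nu_k^2/\rho^2$. With \eqref{eq:G}, \eqref{eq:Phi}, and \eqref{eq:Gsmall}, this gives
\begin{align}\label{eq:J}
J(\zeta)\le\frac C\kk\sum_{\xi\in\mathcal Z_k^+}\min\Big\{s_k,\frac{\epsilon\nu_k^2}{|\zeta-\xi|^2}\Big\}.
\end{align}
The sum has at most $C\nu_k$ terms. Let $I_k\triangleq[k-\frac12,k+\frac12]$.

\emph{Part (i).} For $s,p>0$, we have $\int_{\mathbb R}\min\{s,p/t^2\}\,dt=4\sqrt{sp}$. Thus $\int_{I_k}J\le C\nu_k^2\sqrt{\epsilon s_k}/\kk$. Summing over $k$ with Lemma~\ref{lem:sums} proves (i).

\emph{Part (ii).} Integrate one term of the sum in \eqref{eq:J} over the rectangle $I_k+i[0,\frac12]\subset D(k,1)$. The result is at most $s_k$. It is also at most $C\epsilon\nu_k^2\Lambda$, because the regions where $|\zeta-\xi|$ lies in $[0,\sqrt\epsilon]$, $(\sqrt\epsilon,1]$, and $(1,\infty)$ contribute at most $\pi\epsilon$, $\pi\epsilon\nu_k^2\Lambda$, and $\epsilon\nu_k^2$, respectively. By \eqref{eq:sum},
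\[
\int_0^{1/2}K(\epsilon,\gamma)\,d\gamma\le C\epsilon\Lambda^5 .
\]
Averaging over $\gamma\in[0,1/R]$ proves (ii).

\emph{Part (iii).} Let $\omega\in I_k$. If $\omega$ is at least $h/2$ from every zero, then \eqref{eq:logder} gives $|G/F|\le C\nu_k^2/\kk$, so
\begin{align}\label{eq:far}
J(\omega)\le C\nu_k^2\min\{s_k,\epsilon\}/\kk .
\end{align}
Otherwise $\omega=\xi+t$, where $|t|<h/2$ and $\xi$ is a real zero of some multiplicity $\mu\le C\nu_k$. All other zeros are at least $h/2$ from $\omega$, and at most $C$ zeros $\xi$ arise for each $k$. By \eqref{eq:logder},
\[
\frac{F'}F=\frac\mu t+O(\nu_k),\qquad\frac{F''}F=\frac{\mu(\mu-1)}{t^2}+O\Big(\frac{\nu_k^2}{|t|}\Big).
\]
Since $|\Phi_2(\omega)-\Phi_2(\xi)|\le C|t|/\kk$, we obtain
\[
\frac GF(\omega)=-\frac{\mu(\mu-1)\Phi_2(\xi)}{t^2}+O\Big(\frac{\nu_k^2}{\kk|t|}\Big).
\]
The first term vanishes unless $\xi$ is active, and in that case $\mu\ge m$. The Schwarz lemma on $D(\xi,1)\subseteq D(k,2)$ gives $|F(\omega)|\le e^2s_k|t|^\mu$. As $J=|G/F|\min\{|F|,\epsilon\}$, it follows that
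\[
J(\omega)\le\frac{C\nu_k^2}{\kk}\Big(\min\Big\{s_k|t|^{m-2},\frac\epsilon{t^2}\Big\}+\min\Big\{s_k,\frac\epsilon{|t|}\Big\}\Big),
\]
where the first minimum is absent if $m=\infty$. Splitting at $|t|=(\epsilon/s_k)^{1/m}$ shows that the first minimum integrates to at most $4s_k^{1/m}\epsilon^{1-1/m}$. The second integrates over $|t|\le1$ to at most $C\min\{s_k,\epsilon\Lambda\}$. Adding \eqref{eq:far} and summing with Lemma~\ref{lem:sums}, we get $K(\epsilon,0)\le C\epsilon^{1-1/m}+C\epsilon\Lambda^5$, again without the first term if $m=\infty$. For finite $m$, the first term dominates.
\end{proof}

Call an even function $\psi$ a \emph{$(\tau,B)$-score for range $R$} if $|\psi(x)|\le B$ for $|x|\le R+1$, and $|\E\psi(z-\bn_h)-r(z)|\le\tau$ for $|z|\le R$.

\begin{lemma}\label{lem:scores}
Let $0<\tau<1/2$. With suitable $\epsilon$ and $\gamma$, Algorithm~\ref{alg:measure} produces a $(\tau,B)$-score for range $R$ in each of the following cases:

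(i) $B=C/\tau$, for any $R\le\infty$;

(ii) $B=CR\ln^5(R/\tau)$, for $R<\infty$;

(iii) $B=C\tau^{-1/(m-1)}$ if $m<\infty$ and $B=C\ln^5(1/\tau)$ if $m=\infty$, for any $R\le\infty$, when the zeros are separated.
\end{lemma}

\begin{proof}
Combine Lemma~\ref{lem:psi} with the corresponding part of Lemma~\ref{lem:K}. In (i), take $\gamma=0$ and $\epsilon=c\tau^2$. In (ii), take $\epsilon=c(\tau/R)^2$, and use $\epsilon\Lambda^5\le C\sqrt\epsilon$ and $e^{\gamma(R+1)}\le e^2$. In (iii), take $\gamma=0$, with $\epsilon=c\tau^{m/(m-1)}$ if $m<\infty$ and $\epsilon=c\tau^2$ if $m=\infty$.
\end{proof}

We can now prove Theorem~\ref{thm:upper}. Let $\psi$ be a $(\lambda/2,B)$-score. Since $\psi$ is even, $\psi(\bx_t)=\psi(\bn_a-\bn_h)$ whichever node is honest. Given the past, its mean is within $\lambda/2$ of $\W(g_t,\eta)$. The Azuma--Hoeffding inequality yields
\begin{align}\label{eq:azuma}
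\Pr\big(|\hat\W-\overline\W|>\lambda\big)\le2\exp\Big(-\frac{T\lambda^2}{8B^2}\Big).
\end{align}
Parts (i) and (ii) of Lemma~\ref{lem:scores} give the two bounds. In these parts, $\eta$ enters the constants only through \eqref{eq:Phi}, which is uniform for bounded $\eta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:lower}

The upper bounds in part (ii) follow from \eqref{eq:azuma}. We use Lemma~\ref{lem:scores}(ii) if $R\le\lambda^{-1/(m-1)}$, and Lemma~\ref{lem:scores}(iii) otherwise. It remains to prove \eqref{eq:lower}, which we do by Le Cam's two-point method. Let $p_g(x)$ be the density of $\bn_a-\bn_h$ when $\bn_a\sim g$.

\begin{lemma}\label{lem:lecam}
Let $g_0,g_+,g_-$ be distributions on $[-R,R]$. Suppose that $|\W(g_+,\eta)-\W(g_-,\eta)|\ge5\lambda$ and $\chi^2(p_{g_\pm}\|p_{g_0})\le\kappa$. Then $T^*(\lambda,R)\ge1/(5\kappa)$. This holds even if the adversary is known to use a fixed symmetric distribution with $\PA\ge1/2$.
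\end{lemma}

\begin{proof}
By Pinsker's inequality, the total variation distance between $T$ samples from $p_{g_+}$ and $T$ samples from $p_{g_-}$ is at most $\sqrt{2T\kappa}$. Now symmetrize $g_\pm$ and mix each with $\delta_0$ in equal proportions. This makes $\PA\ge1/2$ and leaves a gap of at least $5\lambda/2$ in $\W$. It applies the same random map to both samples, so the distance does not grow.

Let $M\ge10T$, and tell the DC which node is honest. Given the noises, $\by_h$ is within $1/(2M)$ in total variation of a uniform variable on $[-M,M]$. Hence the two full transcripts are within $\sqrt{2T\kappa}+T/M$ of each other. A valid estimator distinguishes them with error at most $1/10$ under each, so this distance is at least $4/5$. Thus $\sqrt{2T\kappa}\ge7/10$.
\end{proof}

First, note that $r(0)>0=r(\eta+1)$. Let $g_0$ put equal mass on $0$ and $\eta+1$, and let $g_\pm$ move mass $\pm5\lambda/(2r(0))$ between these points. Then $\kappa\le C\lambda^2$, so
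\begin{align}\label{eq:param}
T^*(\lambda,R)\ge c\lambda^{-2}.
\end{align}
This settles the case $m=\infty$.

Now let $\xi$ be an active zero of multiplicity $m$. Then
\begin{align}\label{eq:moments}
\E[\bn_h^je^{i\xi\bn_h}]=0\ \text{ for }0\le j<m,\quad\ \E[\bn_h^me^{i\xi\bn_h}]\ne0 .
\end{align}
Fix a smooth real function $\varphi$, supported in $[-1,1]$, with $\varphi(x)=x^{m-2}$ for $|x|\le1/2$. For a width $w$ with $2(\eta+1)\le w\le R/3$, define
\[
V(z)\triangleq\frac{d}{dz}\big[\varphi(z/w)e^{i\xi z}\big]=P(z)e^{i\xi z},
\]
where $P(z)=i\xi\varphi(z/w)+\varphi'(z/w)/w$. Then $\int V=0$, $|V|\le C$, and $|P^{(m)}|\le Cw^{-m}$.

The perturbation $V$ has very little effect on the reports. Expand $P(x+\bn_h)$ about $x$ to order $m-1$. By \eqref{eq:moments}, only the remainder contributes, so
\begin{align}\label{eq:hidden}
|\E V(x+\bn_h)|\le Cw^{-m}\quad\text{for all }x .
\end{align}
Its effect on the error is larger. We have
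\begin{align}
\int rV&\overset{(a)}=\int_{-\eta}^\eta e^{i\xi x}\,\E\big[(x/2+\bn_h)^2P(x+\bn_h)e^{i\xi\bn_h}\big]dx\nonumber\\
&\overset{(b)}=2i\,w^{2-m}\sin(\eta\xi)\,\E[\bn_h^me^{i\xi\bn_h}].\label{eq:effect}
\end{align}
Here (a) is the substitution $z=x+\bn_h$. For (b), note that $|x+\bn_h|\le w/2$, so $(x/2+\bn_h)^2P(x+\bn_h)$ is a polynomial in $\bn_h$ of degree $m$ with leading coefficient $i\xi w^{2-m}$. By \eqref{eq:moments}, only the leading term contributes.

Since $\xi$ is active, one of the functions $v\in\{\operatorname{Re}V,\operatorname{Im}V\}$ satisfies $|\int rv|\ge c_1w^{2-m}$, for a constant $c_1>0$. On $[-3w,3w]$, define
\[
g_0=\frac1{6w},\qquad g_\pm=\frac{1\pm\beta v}{6w},\qquad\beta=\frac{15\lambda w^{m-1}}{c_1}.
\]
These are probability densities if $w\le c_2\lambda^{-1/(m-1)}$, for a small constant $c_2$. The values of $\W$ at $g_+$ and $g_-$ differ by at least $5\lambda$. The difference $p_{g_\pm}(x)-p_{g_0}(x)=\pm\beta\,\E v(x+\bn_h)/(6w)$ vanishes for $|x|>w+1$, and $p_{g_0}(x)=1/(6w)$ for $|x|\le w+1$. By \eqref{eq:hidden},
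\[
\chi^2(p_{g_\pm}\|p_{g_0})\le C\beta^2w^{-2m}\le C\lambda^2/w^2 .
\]
Lemma~\ref{lem:lecam} gives $T^*(\lambda,R)\ge cw^2/\lambda^2$. Taking $w=\min\{R/3,c_2\lambda^{-1/(m-1)}\}$ proves \eqref{eq:lower}, unless this value is below $2(\eta+1)$. In that case, \eqref{eq:lower} follows from \eqref{eq:param}. \hfill$\square$

For Remark~\ref{rem:cdf}, take $\varphi=1$ on $[-\frac12,\frac12]$ instead, so that $\int_{-\eta}^\eta V=2i\sin(\eta\xi)$. With $v=\operatorname{Im}V$, a small constant $\beta$, and $w=c/\lambda$, the two values of $\Pr(|\bn_a|\le\eta)$ differ by at least $5\lambda$, while $\chi^2\le C\lambda^{2m}$. The proof of Lemma~\ref{lem:lecam} applies unchanged.

\subsection{Proof of Theorem~\ref{thm:learn}}

\emph{Part (i).} By Section~\ref{sec:prelim}, every $g_{t,\eta}$ is supported on $[-b-1,b+1]$. The scores $\psi_j$ therefore have bias at most $\tau=\lambda/(8\ell)$, and they are bounded by some $B$ with $1\le B\le C\ln^5(\ell/\lambda)$. Each of $\hat\W_j$ and $\hat\alpha_j$ is an average of $T$ independent terms, with magnitude at most $(n+1)B$ and second moment at most $(n+1)B^2$. By Bernstein's inequality, all $2(n+1)$ averages are within $\tau$ of their means, except with probability
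\[
4(n+1)\exp\Big(-\frac{T\tau^2}{4(n+1)B^2}\Big)\le\delta .
\]
On the good event, $|q(\hat\W_j,\hat\alpha_j)-\Ut(\eta_j)|\le2\ell\tau=\lambda/4$ for all $j$. Hence $\hat\eta$ loses at most $\lambda/2$ relative to the best grid point. The grid spacing is less than $d$, so every $\eta$ has an adjacent grid point in its own Lipschitz interval. Thus the best grid point loses at most $L(b-a)/n\le\lambda/2$.

\emph{Part (ii).} Let $f$ be uniform, $[a,b]=[4,4.1]$, and $A=1+\eta/2$. For $\alpha\in[0,1]$, the noise $\bn_a=\pm(\eta+1-2\alpha)$ has $\PA=\alpha$ and $\W=e_\eta(\alpha)$, where
\begin{align*}
e_\eta(\alpha)&\triangleq\alpha\big[(A-3\alpha/2)^2+\alpha^2/12\big]\\
&=A^2\alpha-3A\alpha^2+\tfrac73\alpha^3 .
\end{align*}
A noise value of magnitude below $\eta-1$ has $\PA=1$ and $\W\le e_\eta(1)$. Since $A\ge3$, the function $e_\eta$ is concave on $[0,1]$. By Jensen's inequality, every strategy satisfies $\W\le e_\eta(\PA)$.

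We next construct utilities with prescribed best responses. Let $S(y)=y+1$ for $y\le1$ and $S(y)=2\sqrt y$ for $y\ge1$, and put
\[
\theta\triangleq S(\MSE-\PA^2/12)+3\PA-2 .
\]
At threshold $\eta$, every strategy has $\theta\le\eta$, with equality exactly when $\W=e_\eta(\PA)$. Moreover, $\theta$ is strictly increasing in $\MSE$ and has slope at least $2$ in $\PA\in[0,1]$. For a $\frac52$-Lipschitz function $p:\mathbb R\to[\frac14,\frac34]$, consider the utility
\[
\mathsf Q_p\triangleq\theta-\tfrac14|\PA-p(\theta)| .
\]
When either argument increases, the second term changes by at most $\frac14(\frac12+\frac52)=\frac34$ times the increase in $\theta$. So $\mathsf Q_p$ is strictly increasing in both arguments. Its maximum at threshold $\eta$ equals $\eta$, and it is attained exactly when $\PA=p(\eta)$ and $\W=e_\eta(p(\eta))$.

Let $x=x(\eta)$ be $10(\eta-4)$ clipped to $[0,1]$. Population~I consists of one adversary, with $p=\frac12$. Population~II consists of two equally likely adversaries, with $p=\frac12\pm\frac x4$. Under both, each round is accepted independently with probability $\frac12$ at every threshold. So an algorithm that sees only these decisions has the same output distribution under both. However, since $A=3+x/20$,
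\begin{align*}
\overline\W_{\rm I}(\eta)&=e_4(\tfrac12)+\frac{9x}{80}+\frac{x^2}{800},\\
\overline\W_{\rm II}(\eta)&=\overline\W_{\rm I}(\eta)-\frac{x^2}{16}\Big(\frac{11}2+\frac{3x}{20}\Big).
\end{align*}
Take $\QDC=\PA\cdot\max\{20-\MSE,0\}$. As $\MSE\le A^2<20$, we can use $q(W,\alpha)=20\alpha-W$. Then $\Ut=10-\overline\W$, and both assumptions hold.

Against Population~I, any $x\ge\frac12$ loses at least $\frac9{160}>\frac1{20}$ relative to $x=0$. Against Population~II, $\overline\W_{\rm II}-e_4(\frac12)$ is below $-0.23$ at $x=1$ and above $-0.09$ for $x\le\frac12$, so any $x\le\frac12$ loses more than $\frac1{20}$. The output falls in one of these two ranges with probability at least $\frac12$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:three}}

We use an indistinguishability argument of the kind familiar from Byzantine agreement \cite{flm}. Let $\sigma=(\eta-1)/2$ and $(z_1,\dots,z_N)=(-\sigma,0,\sigma,0,\dots,0)$. Let $\bn_1,\dots,\bn_N$ be independent with density $f$. In scenario $j\in\{1,2,3\}$, the node with role $k\in[N]$ reports
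\[
\bu-z_j+z_k+\bn_k .
\]
Role $j$ reports $\bu+\bn_j$, so it is played by the honest node. The adversary assigns the other roles to its nodes at random, and their noises are bounded by $2\sigma+1=\eta$. In every scenario, the assignment of roles is a uniformly random permutation. The distributions of the reports thus differ only through the common shift $\bu-z_j$, which gives total variation at most $\sigma/M$ per round.

Acceptance is the same event in all three scenarios. It occurs whenever all the $\bn_k$ have the same sign, which has probability $2^{1-N}$. Let $\mathbf v$ be the estimator applied to $(z_k+\bn_k)_{k\in[N]}$. The error in scenario $j$ is $\mathbf v-z_j$, and
\[
(\mathbf v+\sigma)^2+(\mathbf v-\sigma)^2-2\mathbf v^2=2\sigma^2 .
\]
Taking expectations given acceptance, we get $\MSE_1+\MSE_3-2\MSE_2=2\sigma^2$. Therefore scenario $1$ or scenario $3$ has an MSE that exceeds $\MSE_2$ by at least $\sigma^2$. \hfill$\square$

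\end{document}
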